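# Testing Additivity under an Unknown Design: A Minimax Rate with Infinitely Many Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hunt-and-test procedure proposes a direction of departure from a semiparametric model and then tests it. We determine the smallest departure from an additive regression model that can be detected when the correct direction is given. The answer, up to logarithmic factors, covers every Hölder smoothness of the additive components and of the unknown design density. It is also the minimax rate for the coefficient in an additive partially linear model. The parametric rate and the familiar rate from higher-order influence functions are only the first two of infinitely many regimes. The regimes correspond to chains of observations of increasing length, whose links alternate between different covariates. We attain the rate with a multiscale debiased score test. The matching lower bound, which also applies to generalised additive and additive quantile models, uses a random design under which the posterior of the regression function is essentially Gaussian. With no smoothness on the design, an undersmoothed first-order test already has the optimal exponent.

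## 1 Introduction

Additive models are popular because a sum of several unknown functions can be estimated at the same rate as one of them (Stone, 1985). One might expect the same to hold for checking the model. We show that it does not.

Our starting point is the debiased score test (DST) of Dhawan, Guo and Shah (2026). It hunts for a direction $h$ on one part of the data. On the other part, it subtracts from $h$ an estimate of its projection $m_h$ onto the null model, and correlates the result with the residuals. Given a good direction, the DST detects departures of order $n^{-1/2}$, provided the errors in estimating the null regression function and $m_h$ have product $o(n^{-1/2})$. This leaves open what any test can achieve when that condition fails.

To isolate this question, we take the direction to be known. We observe $n$ independent copies of $(X,Y)$. The vector $X\in[0,1]^d$ has unknown density $p$ and contains $L\ge2$ disjoint blocks $X_{(1)},\dots,X_{(L)}$ of $r$ coordinates each, possibly with further coordinates. We test $\theta=0$ in

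$$
\mathbb E(Y\mid X)=\sum_{b=1}^L f_b(X_{(b)})+\theta h(X). \tag{1}
$$

The ordinary additive model has $r=1$. Let the $f_b$ have Hölder smoothness $r\beta$, and let $p$ have smoothness $r\gamma$. Our main result is that, up to logarithmic factors, the minimax rate for testing or estimating $\theta$ is $n^{-\kappa}$, where

$$
\kappa=\min_{K\in\{0,1,2,\dots\}}\frac{(K+1)(\beta+\gamma)}{2(\beta+\gamma)+\sum_{i=0}^{K-1}q^i},
\qquad q=(1-\gamma/\beta)_+ . \tag{2}
$$

Here $0^0=1$ and an empty sum is zero. Put $\gamma^*=\beta(1-2\beta)/(2+2\beta)$. The formula divides as follows.

| Smoothness | Minimising $K$ | Exponent $\kappa$ |
|---|---|---|
| $\beta+\gamma\ge1/2$ | $0$ | $1/2$ |
| $\gamma^*\le\gamma<1/2-\beta$ | $1$ | $2(\beta+\gamma)/\{1+2(\beta+\gamma)\}$ |
| $\gamma<\gamma^*$ | at least $2$ | strictly below the preceding expression |
| $\gamma\downarrow0$ with $\beta<1/2$ | tends to infinity | tends to $\beta$ |

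The regimes with $K\ge2$ arise from having more than one component. With a single component of smoothness at most one, differencing neighbouring observations attains the rate for $K=1$, however rough the design (cf. Robins et al., 2008). With two components, differencing neighbours in $X_{(1)}$ removes $f_1$ but leaves $f_2$. Removing that term requires a neighbour in $X_{(2)}$, which brings back $f_1$, and so on. Each link reduces the bias by an amount governed by the smoothness of $p$. It also increases the variance, because long chains of close neighbours are rare. Formula (2) is the exact balance.

We review earlier work next. Section 2 constructs the test, Section 3 states the results and Section 4 discusses their limitations. All proofs are in the appendices.

### 1.1 Related work

Abramovich, De Feis and Sapatinas (2009) obtain minimax tests of additivity in a white noise model, where there is no unknown design. Shah and Peters (2020) show that conditional independence cannot be tested without regularity conditions. Root-$n$ inference in partially linear models, including additive ones, is studied by Donald and Newey (1994) and Li (2000). Newey and Robins (2018) and Liu et al. (2017) give root-$n$ estimators under weak smoothness conditions. Our contribution concerns the range in which root-$n$ inference is impossible.

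The closest work is the theory of higher-order influence functions of Robins et al. (2008, 2009, 2017). The exponent for $K=1$ is theirs. They prove it as a lower bound for several functionals and attain it when the design is sufficiently smooth. Aronow and Lopatto (2026) show that the analogous rate for variance estimation is not always attainable under a rough design, and Hou and Li (2026) study the role of the design in estimating conditional treatment effects. These papers do not treat sums of nuisance functions of different covariates. Ferrere, Gamboa and Loubes (2026) consider additive models with unknown designs, but estimate the regression function. The lower bounds of Balakrishnan, Kennedy and Wasserman (2023) and Gu et al. (2026) are structure-agnostic and do not determine the rate for a given additive smoothness class.

Our statistic follows Robins et al. (2008, 2017) in truncating a higher-order expansion at several resolutions. The pruning of that expansion resembles adaptive wavelet methods for operator equations (Cohen, Dahmen and DeVore, 2001). Kong and Valiant (2018) use chains of observations to handle an unknown covariance in linear regression. To our knowledge, the rate (2), the pruning rule that attains it and the lower bound construction are new.

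## 2 The multiscale debiased score test

Inner products and $L^s$ norms refer to Lebesgue measure. Let $\mathcal F$ be the space of square-integrable sums $\sum_bf_b(x_{(b)})$. Let $E_b$ integrate out the coordinates outside block $b$. The orthogonal projection onto $\mathcal F$ is then $\Pi=\sum_bE_b-(L-1)\int$.

Write $m_g$ for the projection of $g$ onto $\mathcal F$ in $L^2(p)$. Put

$$
\mu(x)=\mathbb E(Y\mid X=x),\qquad \psi_P=\mathbb E[\{h(X)-m_h(X)\}Y].
$$

The parameter $\psi_P$ vanishes under additivity. If $\xi-h\in\mathcal F$, then

$$
\mathbb E\{\xi(X)Y\}=\psi_P+\langle\Pi(p\xi),m_\mu\rangle . \tag{3}
$$

We construct a $\xi$ that makes the last term small and that can be estimated without bias.

### 2.1 Scales

Fix an integer $m\ge r\max(\beta,\gamma)$ and the constants

$$
c_0=\frac{\min(1,r\gamma)}{5d\gamma},\qquad I=\Big\lceil1+\frac{\kappa}{\gamma c_0}\Big\rceil,\qquad M=(I+1)m .
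$$

A cube of *level* $j$ is a dyadic cube of side $2^{-j}$, and we set $k_j=2^{rj}$. Polynomial degrees are counted in each coordinate separately. Let $A_j$ and $Q_j$ be the orthogonal projections onto piecewise polynomials of level $j$, with degree at most $m$ and $M$ respectively. They commute with every $E_b$ and are uniformly bounded on $L^1$, $L^2$ and $L^\infty$.

Let $j_0$ be the largest level with $2^{dj_0}\le\sqrt n$. From half of the sample, form the histogram of level $j_0$ and truncate it to the known range $[1/B,B]$ of $p$. Call the result $\hat p$. Define $\Gamma u$ as the unique element of $\mathcal F$ satisfying

$$
\Pi(\hat p\,\Gamma u)=\Pi u .
$$

We use the orthogonal decomposition $\Pi=\sum_a\Delta_a$, where

$$
\Delta_0=\Pi Q_{j_0},\qquad \Delta_{(b,j)}=E_b(Q_j-Q_{j-1})\quad(j>j_0).
$$

The indices $a$ also label *types* of functions.

- A function has type $0$ if it is additive and piecewise polynomial of level $j_0$. We set $j(a)=j_0$ and $\lambda(a)=0$.
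- A function $u$ has type $(b,j)$ if it depends only on block $b$, is piecewise polynomial of level $j$, and satisfies $A_{j-1}u=0$. We set $j(a)=j-1$ and $\lambda(a)=\log_nk_j$.

Finally, put $\omega_{j_0}=A_{j_0}p-\hat p$, and $\omega_i=(A_i-A_{i-1})p$ for $i>j_0$.

### 2.2 Debiasing

Start from $\xi=h$, so that $\Pi(p\xi)=\sum_a\Delta_a(ph)$. To remove a term $u$ of type $a$ from this sum, add $v=-\Gamma u$ to $\xi$. This replaces $u$ by

$$
u+\Pi(pv)=\sum_{i=j_0}^{j(a)}\Pi(v\omega_i)+\sum_{a'}\Delta_{a'}\{v(p-A_{j(a)}p)\}. \tag{4}
$$

We call the terms on the right the *children* of $u$. Repeating this operation gives a tree whose root is $h$.

Each step in the tree has a *noise exponent* $\nu$ and a *cost* $c$. Estimating the step multiplies second moments by at most a constant times $n^{(\nu-1)_+}$, while the step itself shrinks the function by a factor of order $n^{-\gamma c}$. In the table, $\lambda=\lambda(a)$ and $\lambda'=\lambda(a')$.

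| Step | Child | Type | $\nu$ | $c$ |
|---|---|---|---|---|
| from the root | $\Delta_{a'}(ph)$ | $a'$ | $\lambda'$ | $\lambda'$ |
| move | $\Delta_{a'}\{v(p-A_{j(a)}p)\}$ | $a'$ | $\lambda'$ | $\max(\lambda,\lambda',c_0)$ |
| stay, $i=j_0$ | $\Pi(v\omega_{j_0})$ | $a$ | $0$ | $c_0$ |
| stay, $j_0<i\le j(a)$ | $\Pi(v\omega_i)$ | $a$ | $\log_nk_i$ | $\log_nk_i$ |

For a node $\sigma$, let $u_\sigma$ be its function, $\lambda_\sigma$ the value of $\lambda$ for its type, and $s_\sigma$ the total cost of the steps leading to it. We *retain* a non-root node if its parent is the root or is retained, and

$$
\beta\lambda_\sigma+\gamma s_\sigma\le\kappa . \tag{5}
$$

The set $\mathcal T$ of retained nodes does not depend on the data. For large $n$, every step after the first costs at least $c_0$, so retained nodes have depth at most $I$. They also have $\lambda_\sigma\le\kappa/\beta$. Hence $|\mathcal T|=O(\log^In)$. The debiased direction is

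$$
\xi=h-\sum_{\sigma\in\mathcal T}\Gamma u_\sigma .
$$

### 2.3 Testing

Each step is a linear map $u\mapsto Tu$ that is affine in $p$. Replacing $p$ by an empirical measure $\mathbb P_t$ therefore gives an unbiased estimate $\hat T$. For a stay, we replace each $A_ip$ by its projection density estimator. For a move, $\hat Tu$ is the function defined by

$$
\langle g,\hat Tu\rangle=\mathbb P_t\big[(\mathrm{Id}-A_{j(a)})(v\,\Delta_{a'}g)\big]\quad\text{for all }g. \tag{6}
$$

For a step from the root, the right-hand side is $\mathbb P_t[h\,\Delta_{a'}g]$.

> **Algorithm 1 (Multiscale debiased score test)**
>
> 1. Form $\hat p$ from half of the sample. Split the rest into $I+1$ folds of nearly equal size, with empirical measures $\mathbb P_1,\dots,\mathbb P_{I+1}$.
> 2. *Debias.* For $\sigma\in\mathcal T$ with steps $T_1,\dots,T_t$, compute $\hat u_\sigma=\hat T_t\cdots\hat T_1h$, using fold $i$ for step $i$. Set $\hat\xi=h-\sum_{\sigma\in\mathcal T}\Gamma\hat u_\sigma$.
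> 3. *Test.* Compute $\hat S=\mathbb P_{I+1}[\hat\xi(X)Y]$. Reject if $|\hat S|>\epsilon_n:=n^{-\kappa}\log^{I+2}n$.

## 3 Theory

### 3.1 Regularity conditions

Fix $\beta,\gamma>0$ and $B\ge4$. Write $\|\cdot\|_{C^s}$ for the usual Hölder norm, read as the supremum norm when $s=0$. Let $\mathcal F_\beta$ be the set of sums $\sum_bf_b$ with $\|f_b\|_{C^{r\beta}}\le B$ for every $b$.

**Assumption 1 (Design).** We have $1/B\le p\le B$ and $\|p\|_{C^{r\gamma}}\le B$.

**Assumption 2 (Response).** We have $\mu=f+g$ with $f\in\mathcal F_\beta$ and $\|g\|_\infty\le B$. Also $\operatorname{Var}(Y\mid X)\le B$.

**Assumption 3 (Direction).** We have $\|h\|_{C^{r\gamma}}\le B$.

For $|\theta|\le1$, let $\mathcal P(\theta)$ be the set of laws satisfying Assumptions 1 and 2 with $g=\theta h$. The null hypothesis is $\mathcal P(0)$.

### 3.2 Main results

**Theorem 1 (Behaviour of the statistic).** *There is a sequence $\eta_n\to0$ such that, uniformly under Assumptions 1–3,*

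$$
\mathbb P_P\big(|\hat S-\psi_P|>\epsilon_n+\eta_n\|g\|_2\big)\to0 .
$$

The result is uniform in $h$, so the direction may be hunted on an independent sample. It need not equal the true departure $g$. The test has power tending to one whenever $|\psi_P|/\epsilon_n\to\infty$ and $|\psi_P|/\|g\|_2$ stays bounded away from zero.

The lower bound allows general responses. Let $(\mathsf L_\eta)_{\eta\in\mathbb R}$ be a family of laws for which $\eta\mapsto\mathsf L_\eta$ is Lipschitz in Hellinger distance. Let $\mathcal Q(\theta)$ consist of the laws satisfying Assumption 1 with

$$
Y\mid X\sim\mathsf L_{f(X)+\theta h(X)}\quad\text{for some }f\in\mathcal F_\beta .
$$

**Theorem 2 (Lower bound).** *Let $h$ satisfy Assumption 3. There is a constant $C$ such that, if $0<\theta_n\le n^{-\kappa}\log^{-C}n$, every sequence of tests $\phi_n$ satisfies*

$$
\inf_{P\in\mathcal Q(\theta_n)}\mathbb E_P\phi_n\le\sup_{P\in\mathcal Q(0)}\mathbb E_P\phi_n+o(1).
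$$

**Corollary 1 (Minimax rate).** *Fix $h\notin\mathcal F$ satisfying Assumption 3. Up to powers of $\log n$, the minimax separation rate for testing $\mathcal P(0)$ against $\mathcal P(\theta)$ is $n^{-\kappa}$. The same is true of the minimax rate, in probability, for estimating $\theta\in[-1,1]$.*

In this model the effect size $\tau_P$ of Dhawan et al. (2026) is of order $\theta^2$, and $h-m_h$ is proportional to their score $s_P$. Their Corollary 2 gives power whenever $n\tau_P\to\infty$ and the hunt succeeds, subject to their rate conditions. If $\beta+\gamma<1/2$, no test has this property, even after a perfect hunt.

One may instead assume directly that the projection of the direction is smooth, and impose no smoothness on the design. Let the direction be an additional real covariate $T$. Let $\mathcal R(\theta)$ consist of the laws with $1/B\le p\le B$ and

$$
\mathbb E(Y\mid T,X)=\theta T+f(X),\qquad \mathbb E(T\mid X)=m_T(X),\qquad f\in\mathcal F_\beta,\quad m_T\in\mathcal F_\delta,
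$$

where $\delta\ge0$. We also require $\operatorname{Var}(T\mid X)\ge1/B$, $\mathbb E(T^4\mid X)\le B$ and $\operatorname{Var}(Y\mid T,X)\le B$.

**Theorem 3 (Rough designs).** *Put $\kappa_0=\min(1/2,\beta+\delta)$. An undersmoothed least squares series estimator of $\theta$ has error $O_P(n^{-\kappa_0})$, uniformly over these classes. For every $\epsilon>0$, the conclusion of Theorem 2 holds for $\mathcal R(0)$ and $\mathcal R(n^{-\kappa_0-\epsilon})$.*

The upper bound is essentially that of Donald and Newey (1994), and the numerator of the estimator is that of the in-sample DST with series fits. The lower bound shows that no higher-order correction can improve its exponent.

### 3.3 Examples

*Additive and partially linear models.* Taking $r=1$ and $h(x)=x_{(1)}x_{(2)}$ gives the problem of detecting a product interaction. Taking $h$ to be a coordinate outside the blocks gives the additive partially linear model. For a numerical illustration, let $\beta=1/4$, as for Lipschitz components of four variables. Then $\gamma^*=0.05$. At $\gamma=0.02$ the minimum in (2) occurs at $K=3$ and is about $0.327$, whereas $K=1$ gives about $0.351$.

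*Other losses.* Theorem 2 covers logistic and probit additive models. It also covers additive quantile models, by taking $\mathsf L_\eta$ to be a location family with finite Fisher information whose relevant quantile is $\eta$.

## 4 Discussion

We have found the minimax exponent for checking an additive mean model in a given direction, for all Hölder smoothness levels of its components and its design. The results have three limitations. The logarithmic factors are not sharp, and Algorithm 1 uses known smoothness levels and a conservative threshold. For losses other than squared error we have proved only the lower bound. Finally, we have not determined how this rate combines with the cost of searching a large class of directions.

---

Appendix A proves Theorem 1. Appendix B proves Theorem 2, Corollary 1 and Theorem 3. Throughout, $n$ is large and $C$ denotes a constant depending only on fixed parameters. Both appendices use the convex nondecreasing function

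$$
G(\chi)=\sum_{i\ge0}(q^i\chi-1)_+=\max_{K\ge0}\Big(\chi\sum_{i<K}q^i-K\Big).
$$

With $\chi_0=\kappa/(\beta+\gamma)$, definition (2) is equivalent to

$$
G(\chi_0)=1-2\kappa . \tag{7}
$$

In particular $\chi_0<2$.

## A Proof of the upper bound

The histogram $\hat p$ has bias $O(n^{-\min(1,r\gamma)/(2d)})$. By Bernstein's inequality, its stochastic error is at most $n^{-1/4}\log n$ with probability tending to one. Hence $\|\hat p-p\|_\infty\le n^{-\gamma c_0}$ with probability tending to one, uniformly. We condition on such a $\hat p$ throughout this appendix.

### A.1 Lemmas

**Lemma S1 (Types and sizes).**

(a) *The operator $\Gamma$ is self-adjoint, with norm at most $C$ on $L^1$, $L^2$ and $L^\infty$.*

(b) *Every $u_\sigma$ of depth at most $I+1$, and every $\hat u_\sigma$, has its assigned type and degree at most $2M$.*

(c) *For these nodes, $\|u_\sigma\|_\infty\le Cn^{-\gamma s_\sigma}$.*

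*Proof.* (a) Self-adjointness and the $L^2$ bound follow from $1/B\le\hat p\le B$. Write $\Gamma u=\sum_bv_b$ with orthogonal components $v_b$. Applying $E_b$ to the defining equation gives

$$
v_bE_b\hat p=E_bu-\sum_{b'\ne b}E_b(\hat pv_{b'}).
$$

Since $|E_b(\hat pv_{b'})|\le B\|v_{b'}\|_2\le C\|u\|_2$, the $L^\infty$ bound follows. Duality gives the $L^1$ bound.

(b) The map $v\mapsto\Pi(\hat pv)$ is injective on $\mathcal F$. It preserves the finite-dimensional space of type $0$ functions of any given maximal degree, so $\Gamma$ does too. A stay at type $0$ therefore raises the degree by at most $m$.

Now let $u$ have type $(b,j)$, and let $\omega$ lie in the range of $A_{j-1}$. The integral of $\omega u$ over block $b$ vanishes for every value of the other coordinates. Thus

$$
\Pi(\omega u)=uE_b\omega,\qquad \Gamma u=u/E_b\hat p . \tag{8}
$$

A stay therefore multiplies $u$ by a piecewise polynomial of level $j-1$ and degree at most $m$. After a move or a first step, the function has degree at most $M$ and is orthogonal to all polynomials of degree $M$ on each cube of level $j-1$. After at most $I$ stays, its degree is at most $2M$, and it is still orthogonal to those of degree $M-Im=m$. The same reasoning applies to the estimated steps.

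(c) Polynomial approximation of Hölder functions gives $\|\Delta_{(b,j)}(ph)\|_\infty\le Ck_j^{-\gamma}$, and $\|\omega_i\|_\infty\le Ck_i^{-\gamma}$ for $i>j_0$. Also $\omega_{j_0}=A_{j_0}(p-\hat p)$ is bounded by $Cn^{-\gamma c_0}$. This handles first steps and stays.

For a move,

$$
\|p-A_{j(a)}p\|_\infty\le Ck_{j(a)}^{-\gamma}\le Cn^{-\gamma\max(\lambda,c_0)} .
$$

This suffices unless the new level $j'$ exceeds the level of $v$. In that case, rescale to unit size a cube at the level of $v$. On the rescaled cube, the $C^{r\gamma}$ norm of $p-A_{j(a)}p$ is at most $Ck_{j(a)}^{-\gamma}$ by Taylor's theorem. That of $v$ is at most $C\|v\|_\infty$, because $v$ is a polynomial of bounded degree. Their product can therefore be approximated at level $j'-1$ with error at most

$$
Ck_{j(a)}^{-\gamma}\,(k_{j(a)}/k_{j'})^{\gamma}\,\|v\|_\infty=Cn^{-\gamma\lambda'}\|v\|_\infty .
$$

So every step multiplies the supremum norm by at most $Cn^{-\gamma c}$. ∎

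**Lemma S2 (Bias).** *Uniformly,*

$$
\sup_{f\in\mathcal F_\beta}|\langle\Pi(p\xi),f\rangle|\le Cn^{-\kappa}\log^{I+1}n,\qquad \|\Pi(p\xi)\|_2=o(1).
$$

*Proof.* Call a node *discarded* if it is not retained but its parent is the root or is retained. Summing (4) over $\mathcal T$ gives

$$
\Pi(p\xi)=\sum_{\sigma\text{ discarded}}u_\sigma .
$$

If $u_\sigma$ has type $(b,j)$, then $\langle u_\sigma,f\rangle=\langle u_\sigma,f-A_{j-1}f\rangle$. Hence, for either kind of type, Lemma S1 gives

$$
|\langle u_\sigma,f\rangle|\le Cn^{-\gamma s_\sigma-\beta\lambda_\sigma}.
$$

For a discarded node this is at most $Cn^{-\kappa}$, by (5). Each parent has $O(\log n)$ children with $\lambda_\sigma\le\kappa/\beta$. Its other children contribute a geometric series with sum $O(n^{-\kappa})$. This proves the first claim.

A discarded node has $s_\sigma>\chi_0$ if its depth is one, and $s_\sigma\ge c_0$ otherwise. Also $s_\sigma\ge\lambda_\sigma$ for every node. Summing Lemma S1(c) in the same way proves the second claim. ∎

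The next lemma is the source of the exponent (2).

**Lemma S3 (Noise along a path).** *If the steps leading to a retained node have noise exponents $\nu_1,\dots,\nu_t$, then $\sum_i(\nu_i-1)_+\le1-2\kappa$.*

*Proof.* We may assume $\gamma\le\beta$. Otherwise, replace both by their average. This leaves $q=0$ and $\chi_0$ unchanged, and it preserves (5) because $s_\sigma\ge\lambda_\sigma$. Thus $1-q=\gamma/\beta$.

To a node with values $(\lambda,s)$, attach the unique real number $\chi$ satisfying

$$
\beta\chi+\gamma\max(\chi,\lambda)=\kappa-\gamma s .
$$

At the root we take $\lambda=s=0$, so that $\chi=\chi_0$. Consider a step to a retained child with values $\lambda'$, $s+c$ and $\chi'$. Every row of the table in Section 2.2 satisfies

$$
\nu\le\lambda',\qquad c+\lambda'\ge\nu+\max(\nu,\lambda). \tag{9}
$$

We draw three consequences.

First, $c\ge(\lambda-\lambda')_+$, so $\beta\chi+\gamma\max(\chi,\lambda')\ge\kappa-\gamma(s+c)$. Hence $\chi'\le\chi$. In particular $\chi<2$ along the whole path.

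Second, (5) and (9) give

$$
\kappa-\gamma s\ge(\beta-\gamma)\lambda'+\gamma(c+\lambda')\ge\beta\nu+\gamma\max(\nu,\lambda),
$$

and so $\nu\le\chi$.

Third,

$$
\begin{aligned}
\beta\chi'&\le\kappa-\gamma s-\gamma(c+\lambda')\\
&\le\beta\chi+\gamma\max(\chi,\lambda)-\gamma\nu-\gamma\max(\nu,\lambda)\\
&\le\beta\chi-\gamma(2\nu-\chi).
\end{aligned}
$$

We claim that

$$
(\nu-1)_++G(\chi')\le G(\chi). \tag{10}
$$

For $\nu\le1$ this follows from $\chi'\le\chi$. For $1<\nu\le\chi$, the left-hand side is at most

$$
\nu-1+G\big(\chi-(1-q)(2\nu-\chi)\big),
$$

which is convex in $\nu$. At $\nu=\chi$ it equals $\chi-1+G(q\chi)=G(\chi)$. At $\nu=1$ it is at most $G(\chi)$, because $\chi<2$. This proves (10). Summing (10) along the path and using (7) completes the proof. ∎

**Lemma S4 (Variance).** *We have $\mathbb E\hat S=\int\xi\mu p$ and $\operatorname{Var}(\hat S)^{1/2}\le Cn^{-\kappa}\log^In$.*

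*Proof.* The first claim follows from the independence of the folds. For the second, we show that each step satisfies

$$
\operatorname{Var}\langle g,\hat Tu\rangle\le Cn^{-1}\|g\|_\infty^2\|u\|_2^2,
\qquad
\mathbb E\|\hat Tu\|_2^2\le Cn^{(\nu-1)_+}\|u\|_2^2, \tag{11}
$$

for fixed bounded $g$ and fixed $u$ of the appropriate type, or $u=h$ at the root.

For a move, (6) bounds the variance by $C\|v\Delta_{a'}g\|_2^2/n$. This gives the first inequality. For the second, sum this bound over an orthonormal basis of the range of $\Delta_{a'}$. The squares of the basis functions sum to at most $Ck_{j'}$ for type $(b',j')$, and to at most $C\sqrt n$ for type $0$. First steps are treated identically.

For a stay, $\langle g,\hat Tu\rangle$ is, up to an additive constant, the empirical mean of an orthogonal projection of $v\Pi g$. This gives the first inequality. If $i=j_0$, the pointwise variance of $\hat\omega_i$ is $O(n^{-1/2})$. If $i>j_0$, then $\hat Tu=vE_b\hat\omega_i$ by (8), and $E_b\hat\omega_i$ has pointwise variance at most $Ck_i/n$. This gives the second inequality.

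Now fix $\sigma\in\mathcal T$ with steps $T_1,\dots,T_t$. Put $\hat u_0=h$ and $\hat u_i=\hat T_i\hat u_{i-1}$. By (11) and Lemma S3, $\mathbb E\|\hat u_i\|_2^2\le Cn^{1-2\kappa}$ for every $i$.

Reveal the folds in order. For $i\le t$, the $i$th martingale increment of $\mathbb P_{I+1}[Y\,\Gamma\hat u_t]$ is

$$
\langle g_i,(\hat T_i-T_i)\hat u_{i-1}\rangle,\qquad g_i=T_{i+1}^*\cdots T_t^*\,\Gamma(p\mu).
$$

The formulae for the steps define uniformly bounded operators on $L^1$, so $\|g_i\|_\infty\le C$. By (11), this increment has variance at most $Cn^{-2\kappa}$. So does the increment from fold $I+1$, since $\mathbb E(Y^2\mid X)\le C$. Finally, $\mathbb P_{I+1}[hY]$ has variance at most $C/n\le Cn^{-2\kappa}$. Summing standard deviations over $\mathcal T$ proves the lemma. ∎

### A.2 Proof of Theorem 1

We have $m_\mu=f+m_g$ and $\|m_g\|_2\le B\|g\|_2$. By (3) and Lemmas S2 and S4,

$$
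|\mathbb E\hat S-\psi_P|\le Cn^{-\kappa}\log^{I+1}n+o(1)\|g\|_2 .
$$

The variance bound in Lemma S4 and Chebyshev's inequality complete the proof. ∎

## B Proofs of the lower bounds

### B.1 Construction

Fix $K\ge1$ and exponents $\lambda_1\ge\dots\ge\lambda_K>1$. Let $0<\rho_i\le\log^{-3}n$ for $i=1,\dots,K$. Choose $\varphi\in C_c^\infty((-1,1)^r)$ with $\sum_{z\in\mathbb Z^r}\varphi(\cdot-z)^2=1$. Define

$$
e_i(x)=\sum_z\zeta_{i,z}\,\varphi\big(n^{\lambda_i/r}x_{(b_i)}-z\big),\qquad i=1,\dots,K,
$$

where $b_i=1$ for odd $i$ and $b_i=2$ for even $i$. Only polynomially many coefficients $\zeta_{i,z}$ are needed. If they are independent standard Gaussian variables, each $e_i(x)$ has variance one.

We treat two cases together.

- For Theorem 2, put $e_0=h(X)$. The reference law of the covariates is uniform.
- For Theorem 3, put $e_0=T$. Under the reference law, $X$ is uniform and $T$ is an independent standard Gaussian.

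Let $\Sigma$ be the symmetric tridiagonal matrix, indexed by $0,\dots,K$, with unit diagonal and $\Sigma_{i-1,i}=\rho_i$. Write $e=(e_0,\dots,e_K)^\top$. Given $\zeta$, the covariates have density $w/W(\zeta)$ with respect to the reference law, where

$$
w=\exp\{-\tfrac12e^\top(\Sigma^{-1}-\mathrm{Id})e\}
$$

and $W(\zeta)$ is the normalising constant. Give $\zeta$ the prior density proportional to

$$
\exp(-\|\zeta\|^2/2)\;W(\zeta)^n\;\mathbf 1\{\|\zeta\|_\infty\le\log n\}. \tag{12}
$$

The factor $W(\zeta)^n$ cancels the normalising constant in the likelihood.

On the support of (12), $|e_i|\le C\log n$ for $i\ge1$, while $\|\Sigma^{-1}-\mathrm{Id}\|\le C\log^{-3}n$. Hence the density of $X$ is uniformly $1+o(1)$ in both cases. In the second case, $T$ given $X$ is Gaussian with variance $1+o(1)$. Its mean is a linear combination of $e_1,\dots,e_K$ with coefficients at most $2\rho_1$ in absolute value.

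Define

$$
F=\frac\theta2\,\frac{(\Sigma^{-1}e)_K}{(\Sigma^{-1})_{K0}}=\frac\theta2e_0+\sum_{i=1}^Ka_ie_i .
$$

The cofactor formula gives $(\Sigma^{-1})_{Ki}=(-1)^{K-i}\rho_{i+1}\cdots\rho_K\{1+o(1)\}$. Therefore

$$
|a_i|\le\frac{\theta}{\rho_1\cdots\rho_i}. \tag{13}
$$

Let $\mathbb M^\pm$ be the law of the sample when $\zeta$ is drawn from (12) and the responses are drawn from $\mathsf L_{\eta^\pm}$, where

$$
\eta^-=\tfrac\theta2e_0-F=-\sum_{i\ge1}a_ie_i,
\qquad
\eta^+=\tfrac\theta2e_0+F=\theta e_0+\sum_{i\ge1}a_ie_i .
$$

The first function is additive. The second departs from additivity by exactly $\theta e_0$.

### B.2 Lemma

**Lemma S5 (Indistinguishability).** *If $\theta^2\,n^{1-\sum_{i=1}^K(\lambda_i-1)}\log^2n\to0$, then $\operatorname{TV}(\mathbb M^+,\mathbb M^-)\to0$.*

*Proof.* The covariates have the same law under both mixtures. It therefore suffices to compare the conditional laws of the responses.

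*Step 1: the neighbour graph.* For $b=1,2$, join two observations by an edge of colour $b$ if their $b$th blocks are within $2n^{-\lambda_K/r}$ in the supremum norm. Choose an integer $M_0$ with $M_0(\lambda_K-1)>1$. Call the covariates *good* if:

1. every connected component has at most $M_0$ vertices;
2. no cycle, including one of length two, uses both colours;
3. $|e_0|\le\log n$ at every observation.

Given $\zeta$, the $X_t$ are independent with density at most $2$. The expected number of trees on $M_0+1$ vertices is therefore $O(n^{M_0+1-M_0\lambda_K})=o(1)$.

In a cycle using both colours, the edges of each colour form a forest, and the two colours constrain different blocks. The expected number of such cycles of length $J\le M_0$ is thus $O(n^{J-J\lambda_K})=o(1)$.

The third condition holds by boundedness of $h$ or by Gaussian tail bounds. So the covariates are good with probability tending to one.

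Call two observations *$i$-close* if their blocks $b_i$ are within $2n^{-\lambda_i/r}$. A *chain* consists of distinct observations $t_0,\dots,t_J$, with $J<M_0$, and indices $i_1,\dots,i_J\in\{1,\dots,K\}$ such that

$$
i_1=K,\qquad i_J=1,\qquad |i_{s+1}-i_s|=1,\qquad t_{s-1}\text{ and }t_s\text{ are }i_s\text{-close}.
$$

Every index in $\{1,\dots,K\}$ occurs in a chain, and every $\lambda_i$ exceeds one. The number $D$ of chains therefore satisfies

$$
\mathbb ED\le Cn^{1-\sum_{i=1}^K(\lambda_i-1)}. \tag{14}
$$

*Step 2: the posterior.* Fix good covariates, and let $w_t$ be the value of $w$ at observation $t$. By (12), the posterior of $\zeta$ is the law

$$
\mathbb Q(d\zeta)\propto\exp(-\|\zeta\|^2/2)\prod_{t=1}^nw_t\,d\zeta,
$$

conditioned on $\|\zeta\|_\infty\le\log n$.

Distinct components of the graph involve disjoint sets of coefficients, each of bounded size. On each such set, $\sum_t\log w_t$ is a quadratic polynomial in $\zeta$ whose linear and quadratic coefficients are $o(1)$. Thus $\mathbb Q$ is Gaussian, and its coordinates have means $o(1)$ and variances $1+o(1)$, uniformly.

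A union bound gives $\mathbb Q(\|\zeta\|_\infty>\log n)=o(1)$. We may therefore replace the posterior by $\mathbb Q$, at a cost of $o(1)$ in total variation.

*Step 3: the posterior mean of $F$.* Let $Z_1,\dots,Z_n$ and the coordinates of $\zeta$ be independent standard Gaussian variables. Let $\mathbf e$ have entries $\mathbf e_{(0,t)}=Z_t$ and $\mathbf e_{(i,t)}=e_i(X_t)$ for $i\ge1$.

The covariance of $\mathbf e$ is $\mathrm{Id}+N$, where the entries of $N$ are bounded by one. They vanish except at positions $((i,t),(i,t'))$ for which $i\ge1$, $t\ne t'$, and $t,t'$ are $i$-close.

Let $R$ act as $\Sigma-\mathrm{Id}$ on the entries belonging to each observation. Tilt the law of $(Z,\zeta)$ by

$$
\exp(-\tfrac12\mathbf e^\top S\mathbf e),\qquad S=(\mathrm{Id}+R)^{-1}-\mathrm{Id}.
$$

This is integrable, because $\|N\|\le M_0$ and $\|R\|=o(1)$. Conditioning the tilted law on $Z$ being equal to the observed vector $z$ of values of $e_0$ gives exactly $\mathbb Q$.

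Since $\mathrm{Id}+(\mathrm{Id}+N)S=(\mathrm{Id}-NR)(\mathrm{Id}+R)^{-1}$, the tilted covariance of $\mathbf e$ is

$$
\{\mathrm{Id}+(\mathrm{Id}+N)S\}^{-1}(\mathrm{Id}+N)=(\mathrm{Id}+R)(\mathrm{Id}-NR)^{-1}(\mathrm{Id}+N). \tag{15}
$$

Let $F_t$ denote $F$ evaluated at the entries of $\mathbf e$ for observation $t$. The factor $\Sigma^{-1}$ in the definition of $F$ cancels the first factor on the right of (15). The columns $(0,t')$ of $N$ vanish. Hence, under the tilted law,

$$
\operatorname{Cov}(F_t,Z_{t'})=\frac{\theta}{2(\Sigma^{-1})_{K0}}\sum_{J\ge1}\big[(NR)^J\big]_{(K,t),(0,t')}. \tag{16}
$$

Expand the matrix products. A nonzero term is a walk that alternately passes to a different $i$-close observation and changes $i$ by one. Its edges alternate in colour. A repeated observation would create a cycle with both colours, so the walk is a chain starting at $t$.

The index travels from $K$ to $0$, so the weight of the walk is at most $\rho_1\cdots\rho_K$ in absolute value. There are boundedly many such walks. Therefore (16) is at most $C\theta$ in absolute value, and it vanishes unless a chain runs from $t$ to $t'$.

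By (15), $\operatorname{Cov}(Z)$ is block diagonal, with blocks of bounded size equal to $\mathrm{Id}+o(1)$. The mean of $(F_t)_t$ under $\mathbb Q$ is

$$
\bar F=\operatorname{Cov}(F,Z)\operatorname{Cov}(Z)^{-1}z .
$$

Since $\|z\|_\infty\le\log n$, its Euclidean norm satisfies

$$
\|\bar F\|^2\le C\theta^2D\log^2n . \tag{17}
$$

*Step 4: reflection.* Under $\mathbb Q$, the vector $V=F-\bar F$ is a centred Gaussian, so $V$ and $-V$ have the same law. The vectors of values of $\eta^\pm$ may therefore be coupled as

$$
\tfrac\theta2z+V\pm\bar F .
$$

Given $V$, the two product laws of the responses have Hellinger distance at most $C\|\bar F\|$. By convexity of total variation, (14) and (17),

$$
\operatorname{TV}(\mathbb M^+,\mathbb M^-)\le o(1)+C\big(\theta^2\,\mathbb ED\,\log^2n\big)^{1/2}\to0 .
$$

This proves the lemma. ∎

### B.3 Proofs

**Proof of Theorem 2.** If $\beta+\gamma\ge1/2$, then $\kappa=1/2$. Take $p=1$ and $f=0$. The laws of the sample for $0$ and $\theta_n$ have Hellinger distance $O(\sqrt n\,\theta_n)=o(1)$, which proves the claim.

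Otherwise, (7) forces $\chi_0>1$. Put $\lambda_i=\chi_0q^{i-1}$ for $i\ge1$, and let $K$ be the last index with $\lambda_K>1$. By (7),

$$
\sum_{i=1}^K(\lambda_i-1)=1-2\kappa .
$$

Set $\lambda_0=\lambda_1$ and $\rho_i=n^{-\gamma\lambda_{i-1}}\log^{-3}n$. If $\theta\le n^{-\kappa}\log^{-3K-2}n$, then Lemma S5 applies. It remains to check that the two priors are supported on $\mathcal Q(0)$ and $\mathcal Q(\theta)$.

*The components.* We have $(\beta+\gamma)\lambda_1=\kappa$, and $\beta\lambda_{i+1}+\gamma\lambda_i=\beta\lambda_i$ for $1\le i<K$. By induction,

$$
\beta\lambda_i+\gamma(\lambda_0+\dots+\lambda_{i-1})=\kappa,\qquad 1\le i\le K .
$$

On the support of the prior, $\|e_i\|_{C^{r\beta}}\le Cn^{\beta\lambda_i}\log n$. By (13),

$$
\|a_ie_i\|_{C^{r\beta}}\le C\theta n^\kappa\log^{3K+1}n\to0 .
$$

Thus $\pm\sum_ia_ie_i\in\mathcal F_\beta$.

*The design.* Row $i$ of $\Sigma-\mathrm{Id}$ has entries at most $n^{-\gamma\lambda_i}\log^{-3}n$. Up to a constant, the same bound holds for row $i$ of the symmetric matrix

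$$
\Sigma^{-1}-\mathrm{Id}=-(\Sigma-\mathrm{Id})\Sigma^{-1}.
$$

For $0\le i\le i'\le K$, we have $\|e_ie_{i'}\|_{C^{r\gamma}}\le Cn^{\gamma\lambda_i}\log^2n$. It follows that $\|\log w\|_{C^{r\gamma}}\le C/\log n$. Hölder spaces are Banach algebras, so $\|p-1\|_{C^{r\gamma}}\to0$. Hence Assumption 1 holds.

Finally, $\mathbb M^+\phi_n\le\mathbb M^-\phi_n+\operatorname{TV}(\mathbb M^+,\mathbb M^-)$, which gives the result. ∎

**Proof of Corollary 1.** On $\mathcal P(\theta)$,

$$
\psi_P=\theta\,\mathbb E\{h(X)-m_h(X)\}^2,\qquad \mathbb E\{h(X)-m_h(X)\}^2\ge\|h-\Pi h\|_2^2/B>0 .
$$

By Theorem 1, Algorithm 1 has size tending to zero. Its power tends to one uniformly when $|\theta|/\epsilon_n\to\infty$.

Let $\hat S_h$ be the statistic computed with $h(X)$ in place of $Y$, and put $\hat\theta=\hat S/\hat S_h$. By Theorem 1, $\hat S_h$ is bounded away from zero with probability tending to one. The statistic is linear in the responses, so $\hat S-\theta\hat S_h$ is its value for the null response $Y-\theta h(X)$. Hence $|\hat\theta-\theta|\le C\epsilon_n$ with probability tending to one, uniformly.

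Theorem 2 with $\mathsf L_\eta=\mathcal N(\eta,1)$ gives the lower bound for testing. Applying it to the test $\mathbf 1\{\tilde\theta>\theta_n/2\}$ gives the lower bound for any estimator $\tilde\theta$. ∎

**Proof of Theorem 3.** For the upper bound, take $m\ge r\max(\beta,\delta)$. Let $j$ be the largest level for which the range of $\Pi A_j$ has dimension at most $n/2$. Let $H$ project $\mathbb R^n$ onto the orthogonal complement of that space evaluated at the sample. Identify variables with their vectors of sample values, and set

$$
\hat\theta=\frac{T^\top HY}{T^\top HT}.
$$

Given the $X_t$, the denominator has mean at least $\operatorname{tr}(H)/B\ge n/(2B)$ and variance $O(n)$. With $\varepsilon=Y-\theta T-f$,

$$
T^\top H(Y-\theta T)=m_T^\top Hf+(T-m_T)^\top Hf+T^\top H\varepsilon .
$$

The first term is at most $\|Hm_T\|\,\|Hf\|\le Cn^{1-\beta-\delta}$ in absolute value. The other two have second moments $O(n)$. This proves the upper bound.

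For the lower bound, use standard Gaussian errors. If $\beta+\delta\ge1/2$, the two-point argument in the proof of Theorem 2 applies. Otherwise, choose $K>(\beta+\delta)/\epsilon$ and use the second case of the construction, with

$$
\lambda_i=1+1/K,\qquad \rho_1=n^{-\delta\lambda_1}\log^{-3}n,\qquad \rho_i=\log^{-3}n\quad(i\ge2),\qquad \theta=n^{-\beta-\delta-\epsilon}.
$$

The components of $m_T$ have $C^{r\delta}$ norm at most $C\rho_1n^{\delta\lambda_1}\log n\to0$. By (13), the components of $f$ have $C^{r\beta}$ norm at most

$$
C\theta\,n^{(\beta+\delta)(1+1/K)}\log^{3K+1}n\to0 .
$$

The remaining conditions defining $\mathcal R(0)$ and $\mathcal R(\theta)$ follow from Section B.1. Since $\sum_i(\lambda_i-1)=1$, Lemma S5 applies and completes the proof. ∎
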